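\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{illustration}{Illustration}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\Rz}{\mathcal{R}^{0}}
\newcommand{\Rv}{\mathcal{R}^{\mathrm v}}

\begin{document}
\title{Computing Sums on the Diamond Network:\\ The Rate Region in the Central Limit Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variable-length codes for computing the arithmetic sum of independent sources on the diamond network. Each relay observes a private source and has free access to one shared source. Every source is a sum of $n$ i.i.d.\ bounded aperiodic vectors in $\mathbb{Z}^d$, such as a count or a histogram. For any number of relays, we determine the limit as $n\to\infty$ of the entire region of relay rates, measured in excess of the private entropies. We do this both for zero error and for vanishing error. With at least two relays and large $n$, zero error costs strictly more than vanishing error, and time sharing the shared source among the relays is strictly suboptimal. For two relays and three identically distributed scalar sources, the limiting zero-error region is $\sqrt{4^{\rho_1}-1}+\sqrt{4^{\rho_2}-1}\ge 1$, with $\rho_1,\rho_2$ in bits.

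The converse runs the code on a suitably chosen Gaussian model and applies the entropy power inequality between consecutive relays. For scalar sums with zero error, under explicit upper bounds on the shared variances, it also gives the limiting region for every pattern of overlapping observations in a two-layer network, and a max-flow min-cut theorem for trees of relays with one shared source.
\end{abstract}

\section{Introduction}
In network function computation, messages are observed at some vertices of a directed acyclic graph, the edges are noiseless links, and a terminal must recover a function of the messages. When the messages are random and the codewords have variable length, the cost of a code is the tuple of expected loads on the edges. The basic problem is to describe the achievable tuples.

The classical results concern encoders that are joined directly to the terminal. With vanishing error, Slepian and Wolf \cite{SW} treated the identity function, K\"orner and Marton \cite{KM} the modulo-two sum of symmetric binary sources, and Orlitsky and Roche \cite{OR} an arbitrary function with side information at the decoder. Zero-error coding with side information was studied in \cite{Wit,AO}.

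A different difficulty appears once a message can reach the terminal along several paths, because the code must then decide how the paths share it. The standard example is the diamond network. Two relays each observe a private source, both observe a third source, and the terminal wants the arithmetic sum. Each relay must spend at least the entropy of its private source. The question is how much more it must spend on account of the shared one.

In this paper we answer that question, for any number of relays, when each source aggregates a large number $n$ of independent samples. Computation is lossless for every $n$. The rates grow like $\log n$, and we determine the region up to an additive $o(1)$, with the block length tending to infinity first. We do not determine the region at any fixed $n$.

\subsection{Related work}
Kowshik and Kumar \cite{KK} found the zero-error rate region of tree networks. Appuswamy \emph{et al.} \cite{AFKZ} found the fixed-length capacity for the sum of three bits on the diamond. Their code lets each relay add the shared source in half of the instances; we call such codes \emph{time sharing}. General fixed-length bounds appear in \cite{HTYG,GYYL}, and the fixed-length region for two encoders with nested observations in \cite{ZYG}.

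Tripathy and Ramamoorthy \cite{TR16,TR18} studied the variable-length problem on the diamond, and \cite{TR18} is our starting point. It gives an outer bound for any demand function, consisting of bounds on each relay rate and on their sum. For the sum of three fair bits it places the sum rate between $2.311$ and the time-sharing value $2.5$. Guang, Yang and Zhang \cite{GYZ} gave a clique-entropy bound for general networks, and strengthened it by changing the joint distribution of the sources. Our zero-error converse uses that idea, and for the unweighted sum rate it amounts to a Gaussian choice of the new distribution. The rest of the boundary needs unequal weights, which these cut bounds do not supply.

We also draw on multiterminal source and channel coding. Quantizing a common component identically at all encoders was used by Wagner, Kelly and Altu\u{g} \cite{WKA}. Converses based on the entropy power inequality and on auxiliary Gaussian variables go back to \cite{Ber,Oza}; see also \cite{Ooh,WTV}. Using optimality conditions to produce proportional covariance matrices is an idea of \cite{WSS}. Gaussian encoders with overlapping observations are studied in \cite{XTZC}, where the decoder reproduces all the sources.

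\subsection{Main contributions}
All results concern independent sources as in Definition~\ref{def:source}, the edges leaving the relays, and the limit $n\to\infty$.
\begin{itemize}
\item We determine the zero-error and vanishing-error regions of the diamond for any number of relays, any dimension and any covariances (Theorem~\ref{thm:main}). Vector sums include the histogram, a central function in sensor networks \cite{GK}. The scalar zero-error region has an explicit form (Corollary~\ref{cor:scalar}).
\item With two or more relays, the zero-error sum rate lies strictly between the vanishing-error sum rate and that of time sharing (Corollary~\ref{cor:sum}). The sum-rate bound of \cite{TR18} converges to the vanishing-error optimum.
\item For scalar sums with zero error, we determine the region for any pattern of shared sources with small enough variances (Theorem~\ref{thm:overlap}). We also determine it for any tree of relays with one shared source whose variance is at most four times each private variance (Theorem~\ref{thm:tree}).
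\end{itemize}
Section~\ref{sec:form} sets up the problem. Section~\ref{sec:diamond} treats the diamond with a running illustration, Section~\ref{sec:other} treats the other topologies, and Section~\ref{sec:concl} lists what remains open.

\section{Problem formulation}\label{sec:form}
Logarithms are natural unless a value is stated in bits. We write $|\cdot|$ for the determinant of a matrix, $\preceq$ for the positive semidefinite order, and $h$ for differential entropy. All Gaussian vectors have mean zero. A superscript $k$ denotes a block of $k$ instances, and $Z_{<j}=(Z_1,\dots,Z_{j-1})$.

\begin{definition}\label{def:source}
A \emph{source of order $n$} is a sum of $n$ i.i.d.\ copies of a fixed, finitely supported random vector in $\mathbb{Z}^d$. This summand is required to be \emph{aperiodic}: the differences of its values generate $\mathbb{Z}^d$. The \emph{parameter} of the source is the covariance matrix of the summand, which is positive definite.
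\end{definition}

The number of ones among $n$ fair bits is such a source. So is the histogram of $n$ samples from a fully supported distribution on $d+1$ letters, with the last count omitted.

There are $q\ge1$ relays, each with an edge to the terminal. Relay $j$ observes a private source $X_j$ with parameter $P_j$. There are also shared sources $C_1,\dots,C_m$ with parameters $K_1,\dots,K_m$. Source $C_i$ is delivered to a nonempty set $\Gamma_i$ of relays over edges whose rates we do not constrain. Put $J_j=\{i:j\in\Gamma_i\}$. All sources are independent, memoryless and of order $n$. The demand function is
\[
f=\sum_j X_j+\sum_i C_i .
\]
The \emph{diamond network} is the case $m=1$, $\Gamma_1=\{1,\dots,q\}$, and there we drop the index $i$. When $d=1$ we write $p_j$ for $P_j$ and $\sigma_i^2$ for $K_i$.

\begin{example}
Take the diamond with $q=2$, and let each source be the sum of two fair bits, so that $H(X_j)=1.5$ bits. Time sharing has sum rate $H(X_1+C)+H(X_2)\approx3.531$ bits. Now let relay $j$ send $X_j+1\{C\ge j\}$. These two descriptions add up to $f$. Each has probabilities $(3,7,5,1)/16$ up to order, so the sum rate is about $3.498$ bits. Thus it can be cheaper to divide the value of the shared source than to divide its instances.
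\end{example}

\subsection{Variable-length network codes and excess rates}
\begin{definition}
A code of block length $k$ consists of codewords $Z_j=\phi_j(X_j^k,C_{J_j}^k)$, which are finite strings over a fixed alphabet, and a decoder that estimates $f^k$ from $(Z_1,\dots,Z_q)$. Let $\ell$ denote length in nats. A tuple $(R_j)$ is \emph{admissible with zero error} if there are error-free codes, one for each $k$, with $\limsup_k\E\ell(Z_j)/k\le R_j$ for all $j$. It is \emph{admissible with vanishing error} if the same holds with block error probability tending to zero.
\end{definition}

For fixed $n$ we have $\E\ell(Z_j)\ge H(Z_j)-O(\log k)$ by \cite[Lemma~1]{TR18}, while a prefix code attains $H(Z_j)+O(1)$. We may therefore replace $\E\ell(Z_j)$ by $H(Z_j)$.

The \emph{excess rate} of relay $j$ is $\rho_j=R_j-H(X_j)$. Let $\Rz_n$ and $\Rv_n$ be the sets of excess rate tuples admissible with zero and with vanishing error. Both are convex, since two codes can be used on different parts of a block.

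\begin{definition}
We write $\mathcal{R}_n\to\mathcal{R}$ if every point of $\mathcal{R}$ is a limit of points $\rho^{(n)}\in\mathcal{R}_n$, and every limit of such points along a subsequence lies in $\mathcal{R}$.
\end{definition}

The next lemma collects standard facts; see Appendix~\ref{app:facts}. For $d=1$, part (b) is the discrete entropic central limit theorem \cite{GKo}.

\begin{lemma}\label{lem:facts}
Let $X$ be a source of order $n$ with parameter $P$, and let $A\sim\mathcal{N}(0,P)$.
\begin{enumerate}
\item[(a)] Every finitely supported $Y\in\mathbb{Z}^d$ satisfies $H(Y)\le\frac12\log|2\pi e(\Cov Y+\Id/12)|$.
\item[(b)] $H(X)=\frac12\log|2\pi e\,nP|+o(1)$.
\item[(c)] There are maps $g_n$ into the support of $X$ such that $g_n(A)$ has the law of $X$ and $\E\|(g_n(A)-\E X)/\sqrt n-A\|^2\to0$.
\end{enumerate}
\end{lemma}

\section{The rate region of the diamond network}\label{sec:diamond}
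The codes we use have two stages. All relays compute the same coarse description of $C$ and share the cost of sending it. Each relay then adds a linear share of the residual to its private source.

\begin{definition}
A \emph{split} $(D,\Lambda)$ consists of real $d\times d$ matrices with $0\prec D\preceq K$ and $\Lambda_1+\dots+\Lambda_q=\Id$. Take independent $A_j\sim\mathcal{N}(0,P_j)$ and $G'\sim\mathcal{N}(0,D)$, put $V_j=A_j+\Lambda_jG'$, and define
\begin{align*}
\eta(D)&=\frac12\log\frac{|K|}{|D|},\qquad
r_j^0=h(V_j)-h(A_j)=\frac12\log\frac{|P_j+\Lambda_jD\Lambda_j^\top|}{|P_j|},\\
r_j^{\mathrm v}&=h(V_j|V_{<j})-h(A_j)
=\frac12\log\frac{|D^{-1}+\sum_{l\le j}\Lambda_l^\top P_l^{-1}\Lambda_l|}{|D^{-1}+\sum_{l<j}\Lambda_l^\top P_l^{-1}\Lambda_l|}.
\end{align*}
Let $\Rz$ be the closed convex hull of the tuples $\rho$ that satisfy, for some split,
\begin{equation}\label{eq:region}
\rho_j\ge r_j^0\ \text{ for all }j,\qquad \sum_j(\rho_j-r_j^0)\ge\eta(D).
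\end{equation}
Define $\Rv$ in the same way with $r_j^{\mathrm v}$ in place of $r_j^0$, allowing every ordering of the relays.
\end{definition}

\begin{theorem}\label{thm:main}
For the diamond network with any $q,d\ge1$ and any independent sources of order $n$, we have $\Rz_n\to\Rz$ and $\Rv_n\to\Rv$ as $n\to\infty$.
\end{theorem}

Achievability is proved in Appendix~\ref{app:ach}. For the converse, fix a subsequential limit $\rho$ of points of $\Rz_n$ or of $\Rv_n$. We use the following form of the separation theorem.
\begin{quote}
(S) Let $\mathcal{X}\subseteq\mathbb{R}_{\ge0}^q$ be closed, convex and upward closed. If for every strictly positive $\theta$ there is $x'\in\mathcal{X}$ with $\theta\cdot x\ge\theta\cdot x'$, then $x\in\mathcal{X}$.
\end{quote}
Indeed, a point outside $\mathcal{X}$ is strictly separated from it by a nonnegative $\theta$, and remains so when a small constant is added to the entries of $\theta$.

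So we fix positive weights and label the relays so that $0<\theta_1\le\dots\le\theta_q$. It suffices to find a split with
\begin{equation}\label{eq:goal}
\sum_j\theta_j\rho_j\ \ge\ \theta_1\eta(D)+\sum_j\theta_jr_j ,
\end{equation}
where $r_j$ is $r_j^0$ or $r_j^{\mathrm v}$ according to the error criterion.

\subsection{Gaussian models}
This subsection and the next apply to any pattern $(\Gamma_i)$. For each $n$ in the subsequence, choose a code with $k\ge n$ and $H(Z_j)/k\le H(X_j)+\rho_j+o(1)$. Its error probability is zero, or at most $n^{-2}$ in the vanishing-error case. We may assume that its decoder outputs only possible values of $f^k$. All $o(\cdot)$ terms refer to $n\to\infty$.

\begin{definition}
A \emph{Gaussian model} is a jointly Gaussian family $(A_j)_j,(G_i)_i$ with covariances $P_j$ and $K_i$ such that, for each $j$, the vectors $A_j$ and $G_i$, $i\in J_j$, are mutually independent. In the vanishing-error case we require the whole family to be independent. We write $W=\sum_jA_j+\sum_iG_i$.
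\end{definition}

We run the code on a model by drawing $k$ i.i.d.\ copies of it and converting each $A_j$ and $G_i$ into $X_j$ and $C_i$ with the maps of Lemma~\ref{lem:facts}(c). Each relay then sees inputs with their original law.

\begin{lemma}\label{lem:model}
In every Gaussian model, $I(G_{J_j}^k;Z_j)\le k(\rho_j+o(1))$ for all $j$, and some function $\hat W^k$ of $(Z_1,\dots,Z_q)$ satisfies $\E\|W^k-\hat W^k\|^2=o(k)$.
\end{lemma}
\begin{IEEEproof}
Consider first the original law. The codeword $Z_j$ and all sources other than $X_j^k$ determine $X_j^k$ whenever the decoder is correct. Independence and Fano's inequality give $H(X_j^k|Z_j,C_{J_j}^k)\le\log2+O(kn^{-2}\log n)=o(k)$. Hence
\[
I(C_{J_j}^k;Z_j)\le H(Z_j)-I(X_j^k;Z_j|C_{J_j}^k)\le k(\rho_j+o(1)).
\]
In the model, $G_{J_j}^k\to C_{J_j}^k\to Z_j$ is a Markov chain whose last two terms have their original joint law. This proves the first claim.

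Let $\hat W^k$ be the decoder output, centered by $\E f$ and divided by $\sqrt n$. A zero-error code is correct on the whole product of the supports, and hence in every model. So the second claim follows from Lemma~\ref{lem:facts}(c) and the triangle inequality. In the vanishing-error case the sources have their original joint law, and decoding errors have mean square $O(n\cdot n^{-2})$ per instance.
\end{IEEEproof}

\begin{remark}\label{rem:raw}
Suppose each source is a function of a finite-valued raw observation, such as its list of summands, and the encoders see these independent raw observations. As Gaussian measure has no atoms, $g_n$ can be refined to output the raw observation. Lemma~\ref{lem:model} then holds with the same proof, and so do all our converses. In particular, the model of \cite{TR18} with uniform messages in $\{0,1\}^n$ and demand equal to the total number of ones is covered.
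\end{remark}

\subsection{Lower bound on the conditional entropy}
We build $W$ as the endpoint of a Gaussian random walk whose $j$th step is independent of everything seen by the first $j-1$ relays.

Let $U_1,\dots,U_q$ be positive definite, and put $\bar U_j=\sum_{l\ge j}U_l$, with $\bar U_{q+1}=0$. Start from a Gaussian vector $F_1$ and a linear function $B_1$ of it with covariance $\theta_1\bar U_1$. Independently of $F_1$ and of each other, take
\[
N_j\sim\mathcal{N}\big(0,(\theta_j-\theta_{j-1})\bar U_j\big)\ \ (2\le j\le q),\qquad
E_j\sim\mathcal{N}\big(0,\theta_j(U_j-U_j\bar U_j^{-1}U_j)\big)\ \ (1\le j\le q).
\]
The vector $E_j$ is nonsingular for $j<q$, and $E_q=0$. Define the \emph{cascade}
\begin{equation}\label{eq:cascade}
Y_j=U_j\bar U_j^{-1}B_j+E_j,\qquad M_j=B_j-Y_j,\qquad B_{j+1}=M_j+N_{j+1},
\end{equation}
and let $F_j=(F_1,N_2,\dots,N_j,E_1,\dots,E_{j-1})$. Note that $B_j$ and $Y_{<j}$ are linear functions of $F_j$.

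\begin{lemma}\label{lem:cascade}
The cascade has the following properties.
\begin{enumerate}
\item[(a)] $\Cov B_j=\theta_j\bar U_j$. The vectors $Y_j$ and $M_j$ are independent, with covariances $\theta_jU_j$ and $\theta_j\bar U_{j+1}$.
\item[(b)] $\E[Y_l|F_j]=U_l\bar U_j^{-1}B_j$ for $l\ge j$.
\item[(c)] $Y_1,\dots,Y_q$ are independent, and their sum is $B_1+N_2+\dots+N_q$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If $\Cov B_j=\theta_j\bar U_j$, then \eqref{eq:cascade} gives $\Cov Y_j=\Cov(Y_j,B_j)=\theta_jU_j$. So $M_j$ is uncorrelated with $Y_j$ and has covariance $\theta_j\bar U_{j+1}$, and (a) follows by induction. Next, $\E[B_{j+1}|F_j]=\bar U_{j+1}\bar U_j^{-1}B_j$. Thus $\bar U_j^{-1}B_j$ is a martingale, which gives (b). For $l>j$, part (b) gives $\Cov(Y_l,Y_j)=U_l\bar U_{j+1}^{-1}\Cov(B_{j+1},Y_j)=0$. The sum telescopes because $M_q=0$.
\end{IEEEproof}

All our converses are instances of the next lemma.

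\begin{lemma}\label{lem:chain}
Suppose a Gaussian model is defined together with a cascade, and that
\begin{enumerate}
\item[(i)] $G_i$ is a linear function of $F_j$ whenever $j\in\Gamma_i$;
\item[(ii)] $T_jA_j-Y_j$ is a linear function of $F_j$, for some invertible matrices $T_j$ with $T_q=\Id$;
\item[(iii)] $W=S_1+N_2+\dots+N_q$, where $S_1$ is a linear function of $F_1$ with nonsingular covariance.
\end{enumerate}
Then, with $r_j=h(Y_j)-h(T_jA_j)$,
\[
\sum_j\theta_j(\rho_j-r_j)\ \ge\ \theta_1\big(h(S_1)-h(B_1)\big).
\]
\end{lemma}
\begin{IEEEproof}
Put $S_j=S_1+N_2+\dots+N_j$, and define
\[
x_j=\tfrac1k h(S_j^k|Z_{<j})-h(B_j)\quad(j\le q),\qquad
y_j=\tfrac1k h(S_j^k|Z_{\le j})-h(M_j)\quad(j<q).
\]
These are finite because the codewords take finitely many values. By (i) and (ii), $Z_{\le j}$ is a function of $(F_j^k,E_j^k)$, and so $Z_{<j}$ is a function of $F_j^k$.

\emph{Step 1: revealing one codeword.} Let $j<q$. Since $A_j$ is independent of $G_{J_j}$ and $h(T_jA_j|F_j)=h(E_j)$, Lemma~\ref{lem:model} gives
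\begin{align*}
I(S_j^k;Z_j|Z_{<j})\le I(F_j^k;Z_j)
&\le I(G_{J_j}^k;Z_j)+kI(F_j;A_j|G_{J_j})\\
&\le k\big(\rho_j+h(T_jA_j)-h(E_j)+o(1)\big).
\end{align*}
Also $h(B_j)+h(E_j)=h(B_j,Y_j)=h(Y_j)+h(M_j)$. Therefore
\begin{equation}\label{eq:step1}
y_j\ge x_j-(\rho_j-r_j)-o(1).
\end{equation}

\emph{Step 2: taking one step of the walk.} Let $\beta=\theta_j/\theta_{j+1}\le1$. The covariances of $M_j$ and $N_{j+1}$ are $\beta$ and $1-\beta$ times that of $B_{j+1}$. Moreover $N_{j+1}^k$ is independent of $(S_j^k,Z_{\le j})$. The conditional entropy power inequality in dimension $kd$ \cite[Ch.~2]{EK} and convexity of the exponential give
\[
e^{2x_{j+1}/d}\ \ge\ \beta e^{2y_j/d}+1-\beta\ \ge\ e^{2\beta y_j/d}.
\]
Thus $\theta_{j+1}x_{j+1}\ge\theta_jy_j$. Together with \eqref{eq:step1}, this yields
\begin{equation}\label{eq:step2}
\theta_qx_q\ \ge\ \theta_1x_1-\sum_{j<q}\theta_j(\rho_j-r_j)-o(1).
\end{equation}

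\emph{Step 3: the last codeword.} Fix $0<\epsilon<1$. Replace $A_q$ by $A_q'=\sqrt{1-\epsilon}\,A_q+\sqrt\epsilon\,A'$, where $A'\sim\mathcal{N}(0,P_q)$ is independent of everything else. The result is again a Gaussian model, with the same $Z_{<q}$ and a new last codeword $Z_q'$. We keep $W=S_q$ for the old sum. As $A_q$ is a function of $F_q$, the argument of Step~1 gives
\[
I(W^k;Z_q'|Z_{<q})\le k\big(\rho_q+\tfrac d2\log\tfrac1\epsilon+o(1)\big).
\]
Let $\hat W^k$ be the estimate from Lemma~\ref{lem:model} in the new model. The two sums differ by $A_q'-A_q$, which has covariance $cP_q$ with $c=2(1-\sqrt{1-\epsilon})$. So the second moment matrix of $W^k-\hat W^k$, averaged over the $k$ instances, tends to $cP_q$. The Gaussian maximum entropy bound gives
\[
h(W^k|Z_{<q},Z_q')\le k\big(h(A_q)+\tfrac d2\log c+o(1)\big).
\]
Add the last two displays and use $B_q=Y_q$ and $T_q=\Id$. We get $x_q\le\rho_q-r_q+\frac d2\log(c/\epsilon)+o(1)$. Substitute this in \eqref{eq:step2}, let $n\to\infty$, and then let $\epsilon\to0$. The lemma follows because $c/\epsilon\to1$ and $x_1=h(S_1)-h(B_1)$.
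\end{IEEEproof}

\subsection{Choice of the model: zero error}
We return to the diamond. The optimality conditions for the best split turn out to be exactly what is needed to build a model. For a split, put
\[
U_j=\theta_j^{-1}(P_j+\Lambda_jD\Lambda_j^\top),\qquad U=\sum_jU_j .
\]
Call the split \emph{balanced} if $\Lambda_j=U_jU^{-1}$ for all $j$ and $D\preceq\theta_1U$.

\begin{lemma}\label{lem:kkt}
For any positive definite $P_j$, the function $\Phi=\theta_1\eta(D)+\sum_j\theta_jr_j^0$ attains its minimum over splits. Every minimizer is balanced and satisfies
\begin{equation}\label{eq:slack}
\tfrac12\log\big|\Id+(\theta_1U)^{-1}(K-D)\big|=\eta(D).
\end{equation}
\end{lemma}
\begin{IEEEproof}
All terms of $\Phi$ are nonnegative. On a sublevel set, the term $\eta(D)$ keeps $D$ away from singular matrices, and then $r_j^0$ keeps $\Lambda_j$ bounded. So the minimum is attained.

The gradient in $\Lambda_j$ is $U_j^{-1}\Lambda_jD$, and at a minimizer it does not depend on $j$. As $\sum_j\Lambda_j=\Id$, this forces $\Lambda_j=U_jU^{-1}$. The gradient in $D$ is then $-\Psi/2$, where
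\[
\Psi=\theta_1D^{-1}-\sum_j\Lambda_j^\top U_j^{-1}\Lambda_j=\theta_1D^{-1}-U^{-1}.
\]
Decreasing $D$ slightly in any positive semidefinite direction is feasible, so $\Psi\succeq0$. This says $D\preceq\theta_1U$. Moving $D$ towards $K$ is also feasible, so $\operatorname{tr}\Psi(K-D)\le0$. Both factors are positive semidefinite, hence $\Psi(K-D)=0$. Thus $(\theta_1U)^{-1}(K-D)=D^{-1}(K-D)$, which gives \eqref{eq:slack}.
\end{IEEEproof}

\begin{lemma}\label{lem:balanced}
In the zero-error case, every balanced split satisfies
\[
\sum_j\theta_j(\rho_j-r_j^0)\ \ge\ \frac{\theta_1}2\log\big|\Id+(\theta_1U)^{-1}(K-D)\big|.
\]
\end{lemma}
\begin{IEEEproof}
Let $F_1=(G',G'',N_1)$ have independent Gaussian components with covariances $D$, $K-D$ and $\theta_1U-D$. Set
\begin{equation}\label{eq:start}
G=G'+G'',\qquad B_1=G'+N_1,\qquad S_1=G+N_1 ,
\end{equation}
and run the cascade. The vector $G''$ is independent of $(G',Y_1,\dots,Y_q)$, and Lemma~\ref{lem:cascade} gives
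\begin{equation}\label{eq:cov}
\Cov Y_j=P_j+\Lambda_jD\Lambda_j^\top,\qquad \Cov(Y_j,G')=U_jU^{-1}D=\Lambda_jD .
\end{equation}
Hence $A_j=Y_j-\Lambda_jG'$ has covariance $P_j$ and is independent of $G$. This defines a Gaussian model, in which
\[
W=G+\sum_jY_j-G'=S_1+N_2+\dots+N_q .
\]
Apply Lemma~\ref{lem:chain} with $T_j=\Id$, noting that $\Cov S_1=\theta_1U+K-D$ and $\Cov B_1=\theta_1U$.
\end{IEEEproof}

Lemmas~\ref{lem:kkt} and~\ref{lem:balanced} prove \eqref{eq:goal} for zero error.

\begin{illustration}
Let $q=2$, $d=1$ and $p_1=p_2=\sigma^2=1$. For $\frac12\le\lambda<1$, the split with $D=1$ and shares $(\lambda,1-\lambda)$ is balanced for the weights $\theta_1=\lambda+\lambda^{-1}$ and $\theta_2=(1-\lambda)+(1-\lambda)^{-1}$. In the resulting model $\Cov(A_1,A_2)=-\lambda(1-\lambda)$. This cancels the correlation that the shared source creates between the two descriptions. Neither relay can detect the change, and a zero-error code must still work.
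\end{illustration}

\subsection{Choice of the model: vanishing error}
Now the model must be independent. We arrange this by passing to innovations.

Choose a split minimizing $\theta_1\eta(D)+\sum_j\theta_jr_j^{\mathrm v}$. The minimum is attained as in Lemma~\ref{lem:kkt}, because $r_j^{\mathrm v}\ge0$ and $\sum_jr_j^{\mathrm v}=I(G';V_1,\dots,V_q)\ge\max_jr_j^0$. At this split let $\tilde V_j=V_j-\E[V_j|V_{<j}]$. These vectors are independent, with nonsingular covariances $\Sigma_j$. Stacking blocks in columns, we have $\tilde V=LV$ for a block lower triangular matrix $L$ with identity diagonal blocks. Thus
\[
\tilde V_j=(LA)_j+\tilde\Lambda_jG',\qquad \tilde\Lambda=L\Lambda .
\]
Let $T_j$ be the sum of the blocks in column $j$ of $L^{-1}$, so that
\begin{equation}\label{eq:colsum}
\sum_jT_j(Lz)_j=\sum_jz_j\quad\text{for every block vector }z.
\end{equation}
For $l>j$, the $(l,j)$ block of $L^{-1}$ is $\Cov(V_l,\tilde V_j)\Sigma_j^{-1}=\Lambda_lD\tilde\Lambda_j^\top\Sigma_j^{-1}$. Therefore
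\begin{equation}\label{eq:T}
T_j=\Id+\Big(\sum_{l>j}\Lambda_l\Big)D\tilde\Lambda_j^\top\Sigma_j^{-1},\qquad T_q=\Id .
\end{equation}

Keep $L$ and the $T_j$ fixed and vary the split. We always have $h(V_j|V_{<j})\le h((LV)_j)$, with equality at the chosen split. By \eqref{eq:colsum}, it follows that $(D,\tilde\Lambda)$ minimizes
\begin{equation}\label{eq:frozen}
\theta_1\eta(D)+\sum_j\frac{\theta_j}2\log\big|\Cov\big((LA)_j\big)+\tilde\Lambda_jD\tilde\Lambda_j^\top\big|
\quad\text{subject to}\quad\sum_jT_j\tilde\Lambda_j=\Id,\quad 0\prec D\preceq K .
\end{equation}
The Lagrange condition is $\theta_j\Sigma_j^{-1}\tilde\Lambda_jD=T_j^\top\Xi$ for some matrix $\Xi$. Substituting its transpose in \eqref{eq:T} gives
\[
\Big(\Id-\theta_j^{-1}\sum_{l>j}\Lambda_l\,\Xi^\top\Big)T_j=\Id ,
\]
so every $T_j$ is invertible.

Put $P_j^*=\Cov(T_j(LA)_j)\succ0$ and $\Lambda_j^*=T_j\tilde\Lambda_j$. In these variables, \eqref{eq:frozen} is the problem of Lemma~\ref{lem:kkt} for the matrices $P_j^*$, up to an additive constant. Hence $(D,\Lambda^*)$ is balanced for these matrices and satisfies \eqref{eq:slack}. Build the cascade for it from \eqref{eq:start}. By \eqref{eq:cov} and Lemma~\ref{lem:cascade}(c), the Gaussian families
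\[
(G',Y_1,\dots,Y_q)\qquad\text{and}\qquad(G',T_1\tilde V_1,\dots,T_q\tilde V_q)
\]
have the same covariance, and so the same law. On the probability space of the cascade, define $A_1,\dots,A_q$ by solving the triangular system
\[
T_j(LA)_j=Y_j-\Lambda_j^*G' .
\]
By the equality of laws, $A_1,\dots,A_q,G',G''$ are independent and $\Cov A_j=P_j$. So we have an independent Gaussian model.

Condition (i) of Lemma~\ref{lem:chain} is clear. Condition (ii) holds because $T_jA_j-Y_j$ is linear in $(G',Y_{<j})$. By \eqref{eq:colsum}, $\sum_jA_j=\sum_jY_j-G'$, which gives (iii) as before. Finally,
\[
h(Y_j)-h(T_jA_j)=h(\tilde V_j)-h(A_j)=r_j^{\mathrm v},
\]
and $h(S_1)-h(B_1)=\eta(D)$ by \eqref{eq:slack}. Lemma~\ref{lem:chain} now gives \eqref{eq:goal}. This completes the converse of Theorem~\ref{thm:main}.

\subsection{Example demand function: scalar arithmetic sum}
For $d=1$ the zero-error region can be written without a convex hull. Put $a_j(r)=\sqrt{p_j(e^{2r}-1)}$.

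\begin{corollary}\label{cor:scalar}
For $d=1$, the region $\Rz$ consists of the tuples $\rho\ge0$ with
\[
\mu(\rho)\triangleq\max_{0\le r\le\rho}\ e^{\sum_j(\rho_j-r_j)}\sum_ja_j(r_j)\ \ge\ \sigma .
\]
If $\sigma^2\le4\min_jp_j$, this condition is equivalent to
\begin{equation}\label{eq:sqrt}
\sum_j\sqrt{p_j(e^{2\rho_j}-1)}\ \ge\ \sigma .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $r$ attain the maximum, and write $a_j=a_j(r_j)$ and $s=\sum_ja_j$. If $\mu(\rho)\ge\sigma$, then the split $D=\min(s,\sigma)^2$, $\Lambda_j=a_j/s$ satisfies \eqref{eq:region}.

Conversely, suppose $\rho\in\Rz$ and $\mu(\rho)<\sigma$. By continuity we may increase $\rho$ slightly and assume that all $\rho_j>0$. Then all $r_j>0$, since $a_j(\cdot)$ has infinite slope at zero. Optimality of $r$ gives
\[
\theta_j\triangleq\frac{a_j'(r_j)}{s}=\frac{p_j+a_j^2}{a_js}\ge1,\qquad\text{with equality if }r_j<\rho_j .
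\]
Relabel the relays so that these weights are nondecreasing. As $s\le\mu(\rho)<\sigma$, the choice $D=s^2$, $\Lambda_j=a_j/s$ is a split. It has $r_j^0=r_j$, $U_j=a_js$ and $U=s^2$, so it is balanced. By Theorem~\ref{thm:main}, $\rho$ is a limit of admissible tuples, so Lemma~\ref{lem:balanced} applies. With Bernoulli's inequality it gives
\[
\log\frac{\mu(\rho)}s=\sum_j\theta_j(\rho_j-r_j)\ge\frac{\theta_1}2\log\Big(1+\frac{\sigma^2-s^2}{\theta_1s^2}\Big)\ge\log\frac\sigma s ,
\]
a contradiction.

Clearly \eqref{eq:sqrt} implies $\mu(\rho)\ge\sigma$. Suppose \eqref{eq:sqrt} fails and $\sigma^2\le4\min_jp_j$. Then $a_j'(r_j)\ge2\sqrt{p_j}\ge\sigma>\sum_la_l(r_l)$ throughout the box $0\le r\le\rho$. So the maximum is at $r=\rho$, and $\mu(\rho)<\sigma$.
\end{IEEEproof}

\subsection{The sum rate and the cost of zero error}
\begin{corollary}\label{cor:sum}
Let $q\ge2$, $d\ge1$ and $P=\sum_jP_j$. Then
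\[
\frac12\log\frac{|P+K|}{|P|}=\min_{\rho\in\Rv}\sum_j\rho_j\ <\ \min_{\rho\in\Rz}\sum_j\rho_j\ <\ \min_j\frac12\log\frac{|P_j+K|}{|P_j|}.
\]
The last term is the limiting excess sum rate of the best time-sharing code.
\end{corollary}
\begin{IEEEproof}
For any split,
\begin{align*}
\eta(D)+\sum_jr_j^{\mathrm v}&=\tfrac12\log\Big(|K|\,\Big|D^{-1}+\sum_j\Lambda_j^\top P_j^{-1}\Lambda_j\Big|\Big),\\
\sum_j\Lambda_j^\top P_j^{-1}\Lambda_j&=P^{-1}+\sum_j(\Lambda_j-P_jP^{-1})^\top P_j^{-1}(\Lambda_j-P_jP^{-1}).
\end{align*}
The unique minimizer of the first expression is therefore $D=K$, $\Lambda_j=P_jP^{-1}$, which gives the equality. Next, $\sum_jr_j^0\ge\sum_jr_j^{\mathrm v}$ for every split. At that minimizer the inequality is strict, since $\Cov(V_1,V_2)=\Lambda_1K\Lambda_2^\top\ne0$. The zero-error minimum is attained, so the first strict inequality follows. The last term in the statement is the value of a split with some $\Lambda_l=0$. Such a split is not balanced, and by Lemma~\ref{lem:kkt} it is not optimal.
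\end{IEEEproof}

\begin{illustration}
For $q=2$ and three identically distributed scalar sources, \eqref{eq:sqrt} reads
\[
\sqrt{4^{\rho_1}-1}+\sqrt{4^{\rho_2}-1}\ge1
\]
in bits, whatever the law of the summand. The limiting excess sum rate is $\frac12\log_2\frac32\approx0.292$ bits with vanishing error, $\log_2\frac54\approx0.322$ bits with zero error, and $0.5$ bits with time sharing. With $q$ relays and identically distributed sources, the zero-error value is $\frac q2\log_2(1+q^{-2})$. This tends to zero as $q$ grows, while time sharing still costs half a bit.
\end{illustration}

\begin{remark}
For the arithmetic sum, the sum-rate bound of \cite{TR18} is
\[
R_1+R_2\ge H(f)+H(X_1,X_2|f,C)=H(X_1)+H(X_2)+H(f)-H(X_1+X_2).
\]
By Lemma~\ref{lem:facts}(b), its excess tends to $\frac12\log(|P+K|/|P|)$. In the limit it is thus the exact answer for vanishing error, and it is not attainable with zero error.
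\end{remark}

\section{Rate regions for other topologies}\label{sec:other}
In this section $d=1$ and the codes have zero error.

\subsection{Arbitrary patterns of shared sources}
Write $i\sim i'$ if $\Gamma_i\cap\Gamma_{i'}\ne\emptyset$, so that in particular $i\sim i$. Put $p=\min_jp_j$ and $v=\sum_jp_j+\sum_i\sigma_i^2$.

\begin{theorem}\label{thm:overlap}
Suppose that $\sum_{i'\sim i}\sigma_{i'}^2\le p^2/v$ for every $i$. Then $\Rz_n$ converges to the set of $\rho$ for which there are $\lambda_{ji}\ge0$ with
\[
\sum_{j\in\Gamma_i}\lambda_{ji}=1\ \text{ for all }i,\qquad
p_j(e^{2\rho_j}-1)\ge\sum_{i\in J_j}\lambda_{ji}^2\sigma_i^2\ \text{ for all }j .
\]
\end{theorem}
\begin{IEEEproof}
For achievability, divide each $C_i$ into integer shares that are within $q$ of $\lambda_{ji}C_i$ and sum to $C_i$. Relay $j$ sends $X_j$ plus its shares. This has variance $n(p_j+\sum_i\lambda_{ji}^2\sigma_i^2+o(1))$, and Lemma~\ref{lem:facts}(a),(b) give the stated rates.

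For the converse, fix $u_1,\dots,u_q>0$ and write $u(\Gamma_i)=\sum_{j\in\Gamma_i}u_j$. Set
\[
\lambda_{ji}=\frac{u_j}{u(\Gamma_i)},\qquad v_j=p_j+\sum_{i\in J_j}\lambda_{ji}^2\sigma_i^2,\qquad\theta_j=\frac{v_j}{u_j}.
\]
Label the relays so that $\theta$ is nondecreasing, and run the cascade with $U_j=u_j$. For each $i$, with $l=\min\Gamma_i$, put
\[
G_i^\circ=\frac{\sigma_i^2}{\theta_l\,u(\Gamma_i)}\,B_l .
\]
Lemma~\ref{lem:cascade}(a),(b) give $\Cov(Y_j,B_l)=\theta_lu_j$ for $j\ge l$. So $\Cov(Y_j,G_i^\circ)=\lambda_{ji}\sigma_i^2$ for all $j\in\Gamma_i$.

We have $\Var B_l=\theta_l\bar U_l\le\sum_jv_j\le v$ and $\theta_lu(\Gamma_i)\ge v_l\ge p$. Hence $|\Cov(G_i^\circ,G_{i'}^\circ)|\le\sigma_i^2\sigma_{i'}^2v/p^2$. By the hypothesis, the symmetric matrix
\[
\Omega_{ii'}=\sigma_i^2\,1\{i=i'\}-\Cov(G_i^\circ,G_{i'}^\circ)\,1\{i\sim i'\}
\]
is diagonally dominant with nonnegative diagonal, and so positive semidefinite. Take $\xi\sim\mathcal{N}(0,\Omega)$ independent of the cascade, let $F_1=(B_1,\xi)$, and define
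\[
G_i=G_i^\circ+\xi_i,\qquad A_j=Y_j-\sum_{i\in J_j}\lambda_{ji}G_i .
\]
For each $j$, the variables $G_i$ with $i\in J_j$ are independent with variances $\sigma_i^2$. The variable $A_j$ is independent of them and has variance $p_j$. So this is a Gaussian model, and $W=\sum_jY_j$.

Apply Lemma~\ref{lem:chain} with $T_j=1$ and $S_1=B_1$, and use $\log z\le z-1$:
\[
0\le\sum_j\theta_j\log\frac{p_je^{2\rho_j}}{v_j}\le\sum_j\frac1{u_j}\Big(p_j(e^{2\rho_j}-1)-\sum_{i\in J_j}\lambda_{ji}^2\sigma_i^2\Big).
\]
The vectors that dominate $(\sum_i\lambda_{ji}^2\sigma_i^2)_j$ for some feasible $\lambda$ form a closed, convex, upward closed set. The weights $1/u_j$ were arbitrary, so by (S) this set contains $(p_j(e^{2\rho_j}-1))_j$.
\end{IEEEproof}

\subsection{Trees of relays with one shared source}
Now let the relays form a tree directed towards the terminal. Relay $j$ has one outgoing edge, also called $j$, and its codeword may depend on the codewords it receives. One shared source is delivered to an arbitrary nonempty set $\Gamma$ of relays. Let $\bar X_j$ be the sum of the private sources in the subtree rooted at $j$. It is a source of order $n$, with parameter $\bar p_j$, say. Here the excess rate is $\rho_j=R_j-H(\bar X_j)$.

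\begin{theorem}\label{thm:tree}
Suppose $\sigma^2\le4\min_jp_j$. The zero-error excess rate region converges to the set of $\rho\ge0$ such that
\[
\sum_{j\in\mathcal{C}}\sqrt{\bar p_j(e^{2\rho_j}-1)}\ \ge\ \sigma
\]
for every set $\mathcal{C}$ of edges that separates $\Gamma$ from the terminal.
\end{theorem}
\begin{IEEEproof}
Give edge $j$ capacity $\sqrt{\bar p_j(e^{2\rho_j}-1)}$. If the inequalities hold, the max-flow min-cut theorem gives a flow $(\varphi_j)$ of value $\sigma$ from $\Gamma$ to the terminal. Let it inject $\lambda_j\sigma$ at $j\in\Gamma$. Divide $C$ into integer shares within $q$ of $\lambda_jC$. Each relay sends the sum of its private source, its share and the values it receives. The value on edge $j$ has variance $n(\bar p_j+\varphi_j^2+o(1))$, so Lemma~\ref{lem:facts} gives achievability.

Conversely, once $C^k$ and the private sources outside subtree $j$ are fixed, $Z_j$ determines $\bar X_j^k$. Hence $\rho_j\ge0$. It remains to consider an inclusion-minimal separating set $\mathcal{C}$. Its subtrees are disjoint and cover $\Gamma$. Fix the private sources outside them at any possible values, which does not affect the codewords on $\mathcal{C}$. These codewords then determine $C^k+\sum_{j\in\mathcal{C}}\bar X_j^k$. They form a zero-error code for a diamond with $|\mathcal{C}|$ relays and raw observations as in Remark~\ref{rem:raw}. Theorem~\ref{thm:main} and \eqref{eq:sqrt} give the inequality.
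\end{IEEEproof}

\section{Conclusions and future work}\label{sec:concl}
For sums of sources of large order, the diamond network has a complete solution at the relay edges. A common coarse description followed by linear shares of the residual is asymptotically optimal with zero error. Adding Slepian--Wolf binning makes it asymptotically optimal with vanishing error. The two regions differ because a zero-error code must also work under correlations that no single relay can detect.

Our results do not give the region at a fixed order $n$, or the tradeoff with the rates on the edges that deliver the shared source. We also do not know the regions of Section~\ref{sec:other} without the variance conditions. The condition in Theorem~\ref{thm:overlap} becomes more restrictive as the network grows, and replacing it by a purely local one would be a natural next step.

\appendices
\section{Proof of Lemma~\ref{lem:facts}}\label{app:facts}
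Let $\zeta$ be independent and uniform on $[0,1)^d$. Then $H(Y)=h(Y+\zeta)$, and the Gaussian maximum entropy bound gives (a). This also gives the upper bound in (b).

Let $\pi_n$ be the density of $(X-\E X+\zeta)/\sqrt n$. Its differential entropy is $H(X)-\frac d2\log n$. By the local limit theorem for aperiodic lattice summands \cite[Sec.~22]{BR}, $\pi_n$ converges uniformly to the density of $A$. In particular $\pi_n\le b$ for a constant $b$. Fatou's lemma, applied to $\pi_n\log(b/\pi_n)\ge0$, gives the lower bound in (b).

The vector $(X-\E X)/\sqrt n$ converges to $A$ in distribution and has the same covariance. It therefore converges in quadratic Wasserstein distance \cite[Thm.~7.12]{Vil}. Since $A$ has a density, the optimal coupling is given by a function of $A$ \cite[Thm.~2.12]{Vil}. This proves (c).

\section{Achievability in Theorem~\ref{thm:main}}\label{app:ach}
The regions $\Rz_n$ and $\Rv_n$ are convex, so the set of limits of their points is closed and convex. It is therefore enough to attain \eqref{eq:region}, and its analogue with $r^{\mathrm v}$, up to $o(1)$. By continuity we may assume $D\prec K$.

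\emph{The common description.} Put $\tilde C=(C-\E C)/\sqrt n$. Let $\tilde Q$ be $(K-D)K^{-1}\tilde C$ plus an independent Gaussian vector with covariance $D-DK^{-1}D$. Then $\Cov\tilde Q=K-D$ and $\Cov(\tilde C-\tilde Q)=D$. The maximum entropy bound gives
\[
I(C;\tilde Q)\le\frac12\log\frac{|K-D|}{|D-DK^{-1}D|}=\eta(D).
\]
Obtain $Q$ by rounding $\sqrt n\,\tilde Q$ to $\mathbb{Z}^d$ and truncating it to a large enough finite box. Then $I(C;Q)\le\eta(D)$ and $\Cov(C-Q)/n\to D$.

Let $\tau$ be a uniformly random position in the block. By the covering lemma \cite[Ch.~3]{EK}, for each $n$ and large $k$ there is a function $\hat Q^k$ of $C^k$ with at most $e^{k(\eta(D)+1/n)}$ values, such that the law of $(C^k,\hat Q^k)$ at position $\tau$ is as close as we wish to that of $(C,Q)$. We can thus ensure that the residual $\Delta^k=C^k-\hat Q^k$ has covariance $n(D+o(1))$ at position $\tau$. Every relay can compute the index of $\hat Q^k$, so its digits can be divided among the relays in any proportions.

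\emph{The shares.} In each instance, give relay $j<q$ the integer share $\lfloor\Lambda_j\Delta\rfloor$, rounded componentwise, and give relay $q$ the rest of $\Delta$. Each share is within $O(1)$ of $\Lambda_j\Delta$. Let $\hat V_j^k$ be $X_j^k$ plus the shares of relay $j$. Then
\[
f^k=\hat Q^k+\sum_j\hat V_j^k
\]
for every input. At position $\tau$, the joint covariance of $(\hat V_j)_j$ divided by $n$ tends to that of $(V_j)_j$.

\emph{Zero error.} Relay $j$ sends $\hat V_j^k$ with a prefix code. By subadditivity and concavity, $H(\hat V_j^k)/k$ is at most the entropy at position $\tau$. By Lemma~\ref{lem:facts}(a),(b), this is at most $H(X_j)+r_j^0+o(1)$. Repeating the code covers all large block lengths.

\emph{Vanishing error.} Apply the Slepian--Wolf theorem \cite{SW}, \cite[Ch.~10]{EK} to many independent blocks. It delivers all the $\hat V_j^k$ at any rates above $H(\hat V_j^k|\hat V_{<j}^k)/k$. To bound this entropy, subtract from $\hat V_j$ in each instance its rounded linear prediction from $\hat V_{<j}$, using the coefficients of $\E[V_j|V_{<j}]$. At position $\tau$ the difference has covariance $n(\Cov(V_j|V_{<j})+o(1))$. Lemma~\ref{lem:facts}(a),(b) then bound the rate by $H(X_j)+r_j^{\mathrm v}+o(1)$. The same argument applies to every ordering of the relays.

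\end{document}
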